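# Analyses of Multi-Tour Partitioning Heuristics for Vehicle Routing from a Linear Feeder

Claude

*Autonomous unpublished manuscript*

**Abstract:** A collect-and-place machine assembles a printed circuit board in routes. On each route it picks up at most $q$ components from prescribed slots on a straight feeder and then places all of them. We ask how well the travel time can be approximated when it matters which components share a route; spindle rotation times are ignored. For a stationary feeder and a planar board we give a deterministic constant-factor approximation for arbitrary $q$. For a stationary feeder in any metric we give a randomized $O(\log\log\log q)$-approximation. A ratio of smaller order would improve the Bosman–Olver bound for Steiner tree over time on short horizons. If the feeder can be repositioned between routes, and is $\Delta\ge 1$ times slower than the head, we obtain a randomized $O(\Delta+\log\log q)$-approximation.

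**Keywords:** vehicle routing, pick-up and delivery, printed circuit board, tour partitioning, approximation algorithms

## 1 Introduction

The head of a collect-and-place machine is a small capacitated vehicle. Its depots are the slots of a feeder, each holding one type of component, and its customers are locations on the board. Seth, Klabjan and Ferreira [16] study this problem through a network on the customers alone. A reload is represented by an indirect edge, whose cost depends on its end nodes and on the number of items loaded. Their instance-independent ratios for tour partitioning grow like $n/q$, where $n$ is the number of placements and $q$ is the capacity.

On the machine, the cost of a reload also depends on *which* items are loaded. This multi-commodity aspect is left for future work in [16]. It turns the task into a dial-a-ride problem, and general dial-a-ride is very hard to approximate [17]. The machine, however, has a feature that neither model uses: all pick-ups lie on one line. We ask whether this restores the constant guarantee that tour partitioning has with a single depot.

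For a planar board and a stationary feeder it does, although a single tour no longer suffices.

### 1.1 Contributions and Outline

Throughout, demands are unit, every route completes its pick-ups before its placements, and rotating the spindles is free. The capacity is part of the input. We prove the following ratios.

- **Stationary feeder, any metric:** $O(\log\log\log q)$ in expectation (Theorem C.1).
- **Stationary feeder, planar board:** an absolute constant, deterministically (Theorem C.2).
- **Moving feeder with $\Delta\ge1$, any metric:** $O(\Delta+\log\log q)$ in expectation (Theorem C.3).

Partitioning one optimal traveling salesman tour can lose a factor $\Omega(q)$, even in the plane. We also reduce Steiner tree over time to the stationary case (Theorem D.1). This ties our first ratio to the known bound for that problem, but it is not by itself a hardness result. Our constants are large, and we have not tried to optimize them.

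The starting point is that collecting a batch along a line costs little more than its longest slot-to-board distance plus its placement path. Only the order of magnitude of that distance matters, and about $\log q$ magnitudes interact. They behave like the days of an inventory problem. In the plane, we show that each subproblem needs only $O(\sqrt{\log q})$ of them, which is few enough for dynamic programming.

Section 2 defines the models, and Section 3 analyzes them in turn.

### 1.2 Literature Review

Tour partitioning is due to Haimovich and Rinnooy Kan [11]. Li and Simchi-Levi [13] extended it to several depots stocking one commodity.

For placement machines, Ball and Magazine [2] treat a head carrying one component, and Grunow et al. [8] give heuristics for collect-and-place machines. When the placement order is fixed, the pick-up order [12] and, for a sequential machine, the feeder motion [6] have been optimized. We know of no earlier sublogarithmic guarantee for choosing the routes of a multi-commodity machine with arbitrary $q$.

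General dial-a-ride allows pick-ups and deliveries to alternate freely. Charikar and Raghavachari [5] and Gupta et al. [9] give ratios of $\sqrt q$ times polylogarithmic factors. Zhao and Xiao [17] obtain $\tilde O(\nu^{1/4})$ for $\nu$ locations. Under the Exponential Time Hypothesis, they also exclude $q^{1/(\log\log q)^c}$ for some $c>0$, even on stars.

The closest work in technique is that of Bosman and Olver [4]. Building on Nagarajan and Shi [14], they give an $O(\log\log T)$-approximation for inventory routing over $T$ days. Lemma 1 is an abstract form of their rounding, and the window splitting in Section 3.1 is also theirs. We include a proof because our "days" have different fixed costs and, for a moving feeder, form a tree. The patching and portals in Theorem B.2 are Arora's [1]. Theorem B.3 uses ball selection as in connected facility location [10] and the moat argument of [7].

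## 2 Problem Statement

Let $d$ be a metric on a space that contains an isometric copy of the real line, the *feeder line*. We identify its points with real numbers. There is a set $N$ of $n$ requests. Request $j$ has a slot $a_j$ on the line and a placement location $b_j$ off the line. Requests may share slots and locations.

A *route* picks up at most $q$ requests at their slots and then places them all. Its *length* is the distance traveled from its first pick-up to its last placement. A solution $R$ is a sequence of routes that serves every request once, starting and ending at the home point $0$. We denote its cost by $C(R)$, an optimal solution by $R^*$, and the heuristic solution by $R^H$.

We may assume $q\le n$. Set $L=\lceil\log_2 q\rceil+1$, so that $2^{L-1}\ge q$. Iterated logarithms in ratios are read as at least 1.

### 2.1 Network Modeling Concepts

A *chain* $P$ is a sequence of distinct requests, possibly more than $q$ of them. We write $d(P)$ for the length of the path through their placement locations. A *cover* of $U\subseteq N$ partitions $U$ into chains. Each chain is eventually cut into at most $1+|P|/q$ *batches* of at most $q$ consecutive requests.

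We use a finite set of *labels*. Label $I$ has an integer *level* $t(I)$, and request $j$ has a set $A_j$ of admissible labels. A labelled chain $(P,I)$ requires $I\in A_j$ for all $j\in P$. It has *routing cost* $2^{t(I)}+d(P)$ and *load cost* $|P|2^{t(I)}/q$.

For each $I$, form a complete digraph on the requests that admit $I$, with arc costs $d(b_i,b_j)$. Add a root $o_I$ with an arc of cost $2^{t(I)}$ to every such request. Consider nonnegative arc variables $f^I$ and assignment variables $x_{jI}$, and put $\theta_j=\sum_I 2^{t(I)}x_{jI}$. Our relaxation is

$$
\begin{aligned}
\min\quad & \sum_I \operatorname{cost}(f^I)+\sum_j\theta_j/q\\
\text{s.t.}\quad & \sum_{I\in A_j}x_{jI}=1,\qquad f^I(\delta^-(j))=x_{jI}\ge f^I(\delta^+(j)),\\
& f^I(\delta^-(U))\ge x_{jI}\qquad (j\in U,\ o_I\notin U).
\end{aligned}\tag{1}
$$

Every labelled cover of $N$ gives a feasible point of the same total cost. The program is solvable in polynomial time, with separation by minimum cuts.

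### 2.2 Variants of the Problem

**The stationary case.** Here $C(R)$ is the distance traveled by the head.

**The planar case.** This is the stationary case in $\mathbb R^2$ with the Euclidean, Manhattan or Chebyshev metric. The feeder line is the horizontal axis.

**The moving feeder case with waiting cost.** As in [16], all slots move together. Each route chooses an offset $p$ and finds request $j$ at $a_j+p$. The offset starts and ends at $0$, and changing it by one unit takes time $\Delta\ge1$. If the head travels a total distance $X$ and the feeder a total distance $Y$, we assume only that

$$\max\{X,\Delta Y\}\le C(R)\le X+\Delta Y .$$

This covers simultaneous motion with waiting, as well as sequential motion. We assume that the point of the line nearest to each $b_j$ is given, and that distances to points of the line can be computed.

## 3 Analysis of the Multi-Tour Partitioning Heuristics

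We first show how to round a feasible point of (1) whose value is at most $Z$.

Each heuristic that uses (1) specifies an admissible level $\lambda_j$ with $2^{\lambda_j}\le4\theta_j$. Let $e_j\ge\lambda_j$ be the largest admissible level with $2^{e_j}\le 4\theta_j$. By Markov's inequality, the labels above level $e_j$ carry at most $1/4$ of the mass $x_{j\cdot}$.

Call $j$ *isolated* if $e_j\ge\lambda_j+L$. As a singleton chain of level $\lambda_j$, it then costs at most $2^{\lambda_j+1}\le4\theta_j/q$. Any other request that receives a level at most $e_j$ has load cost at most $4\theta_j/q$. Hence, for such a choice of levels,

$$\text{the isolated requests and all remaining load costs together cost at most }4Z.\tag{2}$$

For the routing cost we need a theorem of Bang-Jensen, Frank and Jackson [3], in the polynomial-time form of Post and Swamy [15].

*Let a digraph with root $o$ have nonnegative rational arc weights $f$, with in-weight at least out-weight at every vertex other than $o$. In polynomial time one can find a convex combination of arborescences rooted at $o$, not necessarily spanning, with two properties. Each arc $e$ is used with weight at most $f_e$. Each vertex $j$ is included with weight equal to the smaller of 1 and the maximum $o$–$j$ flow value.*

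**Lemma 1** Suppose that every $j\in U$ has an ordered list $W_j\subseteq A_j$, its *window*, with $\sum_{I\in W_j}x_{jI}\ge1/4$. For $I\in W_j$, call the set of entries of $W_j$ from $I$ onward the *tail* of $j$ at $I$. Suppose that at most $K$ different tails occur at any label. Then in expected polynomial time we can find a labelled cover of $U$ that respects all windows and has expected routing cost $O(\log 2K)\,Z$.

**Proof:** We grow a connected graph $T_I$ for each label, initially just $o_I$. A *piece* with label $I$ is a path that starts at a vertex of $T_I$, its anchor, and continues through unserved requests whose windows contain $I$. We maintain weighted pieces so that each unserved request lies in pieces of total weight at least 1.

To start, apply the arborescence theorem to each $f^I$. Double and shortcut each subtree of the root into a path. Request $j$ then lies in paths of label $I$ with total weight $x_{jI}$. Remove requests outside $U$, and remove $j$ from paths whose label is outside $W_j$. Multiplying the weights by 4 gives pieces of total weighted cost at most $8Z$.

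Consider a round that starts with weighted cost $\Gamma$. For each unserved $j$, choose a median $m_j\in W_j$. The pieces through $j$ with labels at or before $m_j$ have weight at least $1/2$, and so do those with labels at or after $m_j$.

Let $\gamma=\lceil2\ln 4K\rceil$. Buy each piece of weight $y$ independently with probability $\min\{1,\gamma y\}$, and add it to the graph of its label. This costs at most $\gamma\Gamma$ in expectation. Request $j$ becomes *served* if it lies on a bought piece whose label is at or after $m_j$. Otherwise it *fails*, which has probability at most $e^{-\gamma/2}\le1/(4K)$.

We now rebuild the pieces. In a piece with label $I$, keep only the requests $j$ for which $I$ is at or before $m_j$. Split them by their tail at $I$ into at most $K$ subpieces, each with the old anchor and twice the old weight. These subpieces do not depend on the sampling, and their weighted cost is at most $2K\Gamma$.

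In each subpiece, every maximal run of failed requests becomes a new piece, anchored at the preceding vertex. If that vertex is the old anchor, we keep the label $I$. Otherwise it is a request $j'$ that was just served under some label $I'$ at or after $m_{j'}$. Then $I'$ belongs to the tail of $j'$ at $I$, which is also the tail of every request in the run. We may therefore give the run the label $I'$.

Every failed request again has weight at least 1. An arc of a subpiece survives only if the request it enters fails. The new weighted cost thus has expectation at most $2K\Gamma/(4K)=\Gamma/2$, and all rounds together cost at most $16\gamma Z$ in expectation.

The number of pieces through an unserved request never grows, and the expected number of rounds is $O(\log n)$. Finally, double and shortcut each component of $T_I-o_I$ into a chain, and keep each request in one chain only. $\square$

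### 3.1 The Stationary Case

Let

$$\rho_j=d(a_j,b_j),\qquad \lambda_j=\lceil\log_2\rho_j\rceil,\qquad w_j=2^{\lambda_j},\qquad w(P)=\max_{j\in P}w_j .$$

Define

$$c(P)=d(P)+w(P)+|P|\,w(P)/q,$$

and let $\Phi(U)$ be the least $c$-cost of a cover of $U$. Let $F$ be twice the length of the smallest interval containing $0$ and all slots.

The labels are the integers from $\min\lambda_j$ to $\max\lambda_j$, with $t(I)=I$. Label $t$ is admissible for $j$ if $t\ge\lambda_j$. The cheapest labelling of a chain $P$ costs $c(P)$, so the optimal value $Z$ of (1) is at most $\Phi(N)$.

#### Description of the Heuristic

1. Solve (1), and make each isolated request a singleton chain.
2. For every other $j$, let $\mu_j$ be the unique integer in $[\lambda_j,e_j]$ divisible by the highest power of two. Zero counts as divisible by every power.
3. Let $W_j$ be whichever of $[\lambda_j,\mu_j]$ and $[\mu_j,e_j]$ carries more mass, ordered toward $\mu_j$.
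4. Apply Lemma 1.
5. Cut the chains into batches and join them as in Theorem B.1.

#### 3.1.1 Approximation Ratio

**Theorem A.1** We have $C(R^*)\ge\max\{F,\ \Phi(N)/5\}$.

**Proof:** The head visits $0$ and both extreme slots, which gives the first bound. A route of length $\ell$, read in placement order, is a chain $P$ with $|P|\le q$ and $d(P)\le\ell$. Each of its requests has $\rho_j\le\ell$, so $w(P)\le2\ell$ and $c(P)\le5\ell$. $\square$

**Theorem B.1** A cover of $N$ of $c$-cost $\Phi$ can be turned into a solution of cost at most $F+6\Phi$.

**Proof:** Let $Q$ be a batch of a chain $P$, and put $w=w(P)$. Any two slots of $Q$ are within distance $2w+d(Q)$ of each other. Since they lie on a line, we can start at the slot of the first request, collect the whole batch and return, at cost at most $4w+2d(Q)$. Placing the batch and returning to that slot costs at most $2w+2d(Q)$.

The closed walks for all batches of $P$ therefore cost at most $6w(1+|P|/q)+4d(P)\le6c(P)$. Insert them into one sweep of the feeder, of length $F$, and shortcut. $\square$

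**Theorem C.1** For a stationary feeder in any metric, the heuristic runs in expected polynomial time and

$$\frac{\mathbb E\,C(R^H)}{C(R^*)}=O(\log\log\log q).$$

**Proof:** Each window carries mass at least $3/8$ and has at most $L$ entries. The tail of $j$ at $t$ is the interval between $t$ and $\mu_j$. Within it, $\mu_j$ is the unique integer divisible by the highest power of two.

Consider the possible values of $\mu_j$ among $t,\dots,t+L-1$. They have distinct 2-adic valuations, and at most one of them is divisible by a power of two that is at least $L$. So there are at most $\lceil\log_2L\rceil+1$ of them. The same count holds below $t$, whence $K\le2\lceil\log_2L\rceil+2$.

By Lemma 1 and (2), the cover has expected cost $O(\log 2K)\,\Phi(N)$. Theorems A.1 and B.1 complete the proof. $\square$

#### 3.1.2 Tightness of the Bound

We first show that several tours are needed. In the Euclidean plane, put $q^2$ placement locations on a tiny circle around $(0,1)$. Every $q$-th location around the circle is supplied from slot $q$, and the others from slot $0$. The optimal tour of the locations follows the circle. Any partition of it puts the $q$ distant requests into different routes, at cost $\Omega(q^2)$. Serving those requests together gives a solution of cost $O(q)$.

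Next we relate Theorem C.1 to *Steiner tree over time* [4]. An instance has a metric with root $o$, days $1,\dots,T$ with $T\ge2$, and $m$ terminals with windows $[\alpha_v,\beta_v]$. One chooses a tree containing $o$ for each day, so that every terminal lies on a tree within its window. The total length is to be minimized.

**Theorem D.1** A polynomial-time $\psi(q)$-approximation for the stationary case in arbitrary metrics gives an $18\,\psi(mT^{2T+2})$-approximation for Steiner tree over time. Its running time is polynomial in the input size and $T^T$.

**Proof:** Discard terminals at distance zero from $o$. Let $S^*$ be the optimal value, $D=\max_v d(o,v)\le S^*$, and $\sigma=T^2$.

For each window, take a minimum spanning tree on $o$ and the terminals having that window. It has length at most $2S^*$. Round the length of the parent edge of $v$ up to a positive multiple $\pi_v=k_vD/m$ of $D/m$. Then $k_v\le m$, and

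$$\sum_v\pi_v\le (T(T+1)+1)S^*\le2\sigma S^* .$$

Glue $M=\sigma^T$ copies of the metric at $o$, and glue the home point of a feeder line to $o$. Set $q=m\sigma^{T+1}$. Each copy of $v$ issues $n_v=k_v\sigma^{T-\beta_v}$ requests for the slot $\sigma^{\alpha_v}D$. There are at most $m^2T^{4T}$ requests, and

$$n_v\,\sigma^{\beta_v+1}D/q=\pi_v .$$

Take optimal trees and assign each terminal to one day on which it is covered. For day $t$, traverse the doubled trees of all copies and cut the requests into batches of at most $q$. Loading a batch, reaching its first location and returning to $o$ add at most $4\sigma^tD$. Thus

$$C(R^*)\le2MS^*+\sum_t4\sigma^tD+4M\sum_v\pi_v/\sigma\le18MS^* .$$

Conversely, let $R$ be any solution. A route has day $t$ if its farthest slot is $\sigma^tD$. It travels at least $2\sigma^tD$ on the line, so we may charge $2\sigma^tD/q$ to each of its requests. Choose a copy in which travel and charges sum to at most $C(R)/M$. In this copy, the routes of each day form a connected graph containing $o$.

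Call $v$ *timely* if one of its requests uses a route of day at most $\beta_v$. That day is automatically at least $\alpha_v$. An untimely terminal has charges of at least $2\pi_v$. The parent edges of the untimely terminals form trees, each hanging from $o$ or from a timely terminal with the same window. Add each such tree on a day in that window on which its attachment point is covered. The result is feasible and costs at most $C(R)/M$. $\square$

For $T=\lfloor\log m/\log\log m\rfloor$, the reduction is polynomial and $\log\log\log q=\Theta(\log\log T)$. A ratio $o(\log\log\log q)$ would therefore improve the $O(\log\log T)$ bound of [4] at this horizon.

### 3.2 The Planar Case

By Theorems A.1 and B.1, it suffices to find a cover of cost $O(\Phi(N))$. We keep the weights $w_j$ but measure $d(P)$ in the Manhattan metric. This increases $\Phi$ by a factor of at most 2.

A quadtree dynamic program that handles $L$ levels at once would take time $(\log n)^{O(L)}$. We reduce the number of levels to

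$$B=\lceil4\sqrt L\,\rceil,\qquad\text{which satisfies } 2^B\ge L^2 .$$

For a set $\Lambda$ of levels, define $\Phi_\Lambda(U)$ like $\Phi(U)$, except that each chain chooses $t\in\Lambda$ with $2^t\ge w(P)$ and pays

$$d(P)+w(P)+|P|2^t/q\ \ge\ c(P).$$

Only the load cost is rounded up. An *$H$-block* is a set of integers of the form $(iH,(i+1)H]$.

#### Description of the Heuristic

1. Group the requests by the $L$-block containing $\lambda_j$. Apply steps 2–4 to each group $U$.
2. For each value $\lambda$, consider the *class* of requests with $\lambda_j=\lambda$. Put $w=2^\lambda$ and $\eta=2^{\lambda+B}/q$. Compute a minimum spanning tree of the class, delete its edges longer than $w$, and double and shortcut the components into paths. Cover each path by consecutive half-open *cells* of arc length $w$. Halve these top cells recursively, so that cells have lengths $w2^{-i}$ for $0\le i<L$.
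3. Initially call all requests *short*. While some cell of length $\ell$ contains a positive number of short requests that is less than $\ell/(L^2\eta)$, declare those requests *long*.
4. The long requests form one subproblem. Its set $\Lambda$ consists of the multiples of $B$ from $\min_U\lambda_j$ up to the first multiple at or above $\max_U\lambda_j$. The short requests form one subproblem for each $B$-block, with that block as $\Lambda$.
5. Solve the subproblems by Theorem B.2, and apply Theorem B.1 to the union of the covers.

In every subproblem $|\Lambda|\le B$, and the values $\lambda_j$ lie in one $L$-block.

#### 3.2.1 Approximation Ratio

**Theorem A.2** The optimal values $\Phi_\Lambda$ of all subproblems sum to at most $18\,\Phi(N)$.

**Proof:** *Groups.* Let $P$ be a chain of an optimal cover of $N$, with $w(P)=2^t$. A request with $\lambda_j\le t-L$ costs at most $2^t/q$ as a singleton, which is its load cost in $P$. The other requests of $P$ meet at most two $L$-blocks. Splitting $P$ accordingly shows that $\sum_U\Phi(U)\le2\Phi(N)$.

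Now fix a group $U$ and an optimal cover of it. Let $2^{t_j}$ be the weight $w(P)$ of the chain containing $j$.

*Long requests.* For each class, the forest in step 2 minimizes its length plus $w$ times its number of components. Restricting the optimal cover to the class shows that this minimum is at most $\Phi(U)$. Hence the cells of any one size have total length at most $2\Phi(U)$.

Each cell triggers step 3 at most once, and there are $L$ sizes. The class therefore has at most $2\Phi(U)/(L\eta)$ long requests. Summing over at most $L$ classes gives

$$\sum_{j\text{ long}}2^{\lambda_j+B}/q\le2\Phi(U).\tag{3}$$

Take a chain with $w(P)=2^t$, and let $t'$ be the largest multiple of $B$ not exceeding $t$. Its long requests with $\lambda_j\le t'$ form a chain of level $t'$, and their load costs do not increase. Its other long requests form a chain of level $t'+B$. For these $t'+B<\lambda_j+B$, so (3) pays for their load costs. The long subproblem thus has value at most $4\Phi(U)$.

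*Short requests.* Call a short request *good* if $t_j<\lambda_j+2B$, and *bad* otherwise. The good requests of a chain meet at most three $B$-blocks. Split them into at most three subchains, one for each block.

We add the bad requests class by class. Call a cell *bad* if it contains short requests and all of them are bad. By step 3, a bad cell of length $\ell$ contains at least $\ell/(L^2\eta)$ of them. We use three operations.

- For a bad top cell, make its short requests a new chain. The terms $d(P)+w(P)$ are at most $2\ell$.
- For any other maximal bad cell, the parent cell contains a good request. Insert the short requests of the bad cell next to it, with a detour of at most $4\ell$.
- A bad request in no bad cell shares a smallest cell with a good request. That cell has length at most $w/q\le\eta$, so insertion costs at most $2\eta$.

The extra cost per bad request $j$ is at most

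$$4L^2\eta\le4\cdot2^{\lambda_j+2B}/q\le4\cdot2^{t_j}/q .$$

An inserted request joins a subchain containing a good request of its own class. This changes neither the block nor the weight of the subchain. That weight is below $2^{\lambda_j+2B}\le2^{t_j}$, so no load cost has increased.

The short subproblems therefore have total value at most

$$3\sum_P\big(d(P)+w(P)\big)+5\sum_{j\in U}2^{t_j}/q\le5\Phi(U).$$

Each group contributes at most $9\Phi(U)$, and the theorem follows. $\square$

**Theorem B.2** Each subproblem can be solved within a factor of 90 in deterministic polynomial time.

**Proof:** *Reduction to a grid.* Round the locations to a grid of spacing $2^{1-L}\min_jw_j$. This changes $d(P)$ by at most twice the load cost of $P$. Rounding and undoing it each lose a factor of at most 3.

A chain can be cut at any step longer than $\max_jw_j$ without increasing the cost. So we treat separately the components of the graph joining locations within that distance. Since $\max w_j/\min w_j<2q$, each component fits in a grid with $D\times D$ vertices, where $D$ is a power of two bounded by a polynomial in $n$.

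In the *grid problem* we choose a grid subgraph $G_t$ for each $t\in\Lambda$, and a level $t\ge\lambda_j$ for each request. We pay the lengths of the graphs and the load costs. Each component of $G_t$, including a single vertex, also pays the largest weight of a level-$t$ request in it. Merging components never increases this last payment. Hence a cover gives a grid solution of no greater cost. Conversely, doubling turns a grid solution into a cover of at most twice the cost.

*Structure.* Shift the instance by a uniformly random vector in $\{0,\dots,D-1\}^2$. Partition the vertex set $\{1,\dots,2D\}^2$ by a quadtree. A *side* of a square is the set of grid edges leaving it in one direction.

The line between columns $y$ and $y+1$ has *rank* $s$, the largest power of two dividing $y$. Its sides correspond to dyadic intervals of at most $s$ rows. For a fixed line of the instance, $\Pr[s\ge2^i]\le2^{-i}$. Horizontal lines are treated symmetrically.

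Let $\kappa$ be the least power of two exceeding $\log_2D$. The *portals* of a side are its two end edges and the first edges of the dyadic intervals of $\max\{1,s/\kappa\}$ rows. A side has at most $\kappa+2$ portals. We claim that each $G_t$ can be modified so that:

- connected vertices stay connected;
- every side contains at most three edges, all of them portals;
- the expected length grows by a factor of at most 5.

To *patch* a dyadic interval $J$ of a vertical line, add the vertical paths along $J$ in the two adjacent columns. Then replace the crossings in $J$ by a single crossing in its first row. This preserves connectivity and adds at most $2|J|$ edges. The added paths are never deleted, and they are not counted as crossings when other lines are processed.

Consider a line with $k$ original crossings. For $i=0,\dots,\log_2s$ in turn, patch every dyadic interval of $2^i$ rows that has two or more crossings. The sequence of patches depends only on the vertical shift, and the horizontal shift only decides where it stops. Every patch removes a crossing, so the whole sequence has at most $k$ patches. A patch in phase $i$ is executed with probability at most $2^{-i}$. The expected number of added edges is therefore at most $2k$.

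Each side on the line now has at most one crossing. If $s>\kappa$, move each crossing to a portal by patching the dyadic interval of $s/\kappa$ rows containing it. Since $\mathbb E\,s\le\log_2D+1\le\kappa$, this adds at most $2k$ edges in expectation.

It remains to check the added paths. An added edge inside $J$ crosses a horizontal line of rank less than $|J|\le s$. Every side on that line is a dyadic interval of fewer than $s$ columns. The added edge lies in column $y$ or $y+1$, and $s$ divides $y$. It is thus an end edge of every side containing it, so added paths contribute at most two edges to a side. Every original edge crosses exactly one line, and the claim follows.

*Dynamic program.* For each $t\in\Lambda$, the state of a square records:

- the at most 12 portal edges of $G_t$ that leave the square;
- their partition according to connectivity inside the square;
- for each part, the largest weight of a level-$t$ request attached to it inside the square.

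The table stores the least cost inside the square. The weight of a component is paid once it has no edge leaving the square.

At a single grid vertex, enumerate the largest weight assigned to each level, and give each request the lowest level that permits its weight. At a larger square, enumerate compatible states of its four children and take maxima when parts merge.

There are at most $L$ distinct weights, so the number of states is

$$(\kappa L)^{O(B)}=2^{O(\sqrt{\log n}\,\log\log n)} .$$

The program runs in polynomial time, and we can try all $D^2$ shifts. The total loss is at most $3\cdot5\cdot2\cdot3=90$. $\square$

Theorems A.1, B.1, A.2 and B.2 give the ratio $1+6\cdot90\cdot18\cdot2\cdot5$. We obtain the main result.

**Theorem C.2** In the planar case, for arbitrary $q$, the heuristic runs in deterministic polynomial time and $C(R^H)/C(R^*)<10^5$.

### 3.3 The Moving Feeder Case with Waiting Cost

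A moving feeder raises two difficulties. Two slots can each be brought near the board while remaining far apart, so a label must specify a part of the feeder. Also, the offsets of different routes must be coordinated.

Let $u_j$ be the point of the line nearest to $b_j$, and let $h_j=d(u_j,b_j)$. A *configuration* is a pair consisting of a head position on the line and an offset. We measure configurations in the maximum norm. The ideal configuration for $j$ is $z_j=(u_j,\,u_j-a_j)$, and the home configuration is $z_0=(0,0)$.

The labels are the half-open dyadic intervals $I$ of the feeder, where $I$ has length $2^{t(I)}$. Let $\bar C$ be the cost of serving the requests one at a time with offset 0. Label $I$ is admissible for $j$ if $a_j\in I$ and $h_j\le2^{t(I)}\le2\bar C$. Only polynomially many labels are admissible for some request.

We add to (1) variables $g_{ik}\ge0$ on the complete graph on $N\cup\{0\}$, with objective coefficients $\|z_i-z_k\|$. We also add the constraints

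$$g(\delta(U))\ \ge\sum_{I\in A_j,\ t(I)\le t}x_{jI}\tag{4}$$

for every request $j$, every level $t$, and every set $U\not\ni0$ that contains all $i$ with $\|z_i-z_j\|\le4\cdot2^t$. These are again separable by minimum cuts. Let $Z$ be the optimal value.

#### Description of the Heuristic

1. Solve the extended program. Let $\lambda_j$ be the first level at which the cumulative mass of $j$ reaches $1/2$, and put $r_j=4\cdot2^{\lambda_j}$.
2. Start with $0$ as the only *center*, and scan the requests by nondecreasing $r_j$. Make $j$ a center if $\|z_j-z_k\|>4r_j$ for every current center $k$.
3. Make each isolated request a singleton chain of level $\lambda_j$. For every other $j$, let $W_j$ list its admissible intervals of levels $\lambda_j,\dots,e_j$ in increasing order. Apply Lemma 1 and cut the chains into batches.
4. Tour the configurations of the centers by doubling a minimum spanning tree. Serve each batch from the center nearest to the ideal configuration of its first request, using the offset of that center.

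At least half the mass of $j$ lies at levels $\lambda_j$ or above. Hence $2^{\lambda_j}\le2\theta_j$, as the rounding requires.

#### 3.3.1 Approximation Ratio

**Theorem A.3** We have $C(R^*)\ge Z/14$.

**Proof:** Consider a route of $R^*$ with length $\ell$ and offset $p$, and let $t=\lceil\log_2\ell\rceil$. Its requests have $h_j\le\ell$, and its slots meet at most two dyadic intervals of length $2^t$. Split it into at most two labelled chains, of total cost at most $2\ell+3\cdot2^t\le8\ell$.

Let $z$ be the configuration at the first pick-up of the route. Every point $\xi$ of the line satisfies $|u_j-\xi|\le2d(b_j,\xi)$. Applying this to the first pick-up point and to $a_j+p$ gives $\|z_j-z\|\le2\ell$ for every request $j$ of the route.

The path from $z_0$ through the configurations $z$ of the successive routes has length at most $X+Y\le2C(R^*)$. Replace each $z$ by the ideal configuration of one request of its route. The length is then at most $6C(R^*)$. Let $g$ be the incidence vector of this path. Each request is within $4\ell$ of the representative of its route, so (4) holds. The total cost is at most $14\,C(R^*)$. $\square$

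**Theorem B.3** We have $\mathbb E\,C(R^H)=O(\Delta+\log 2L)\,Z$.

**Proof:** *Chains.* Each window carries mass at least $1/2-1/4$. A tail at $I$ consists of the dyadic intervals containing $I$, up to level $e_j<t(I)+L$. Thus $K\le L$. By Lemma 1 and (2), the chains have expected total cost $O(\log 2L)\,Z$.

*Batches.* Let $Q$ be a batch of a chain of level $t$, and let $j$ be its first request. Since $\lambda_j\le t$, its center has a configuration $(u,p)$ within $4r_j\le16\cdot2^t$ of $z_j$. For every $i\in Q$,

$$|a_i+p-u|\le|a_i-a_j|+|p-(u_j-a_j)|+|u_j-u|\le33\cdot2^t .$$

Moreover $d(u,b_j)\le16\cdot2^t+h_j\le17\cdot2^t$. With the feeder at rest, the batch is therefore served by a closed walk from $u$ of length at most $166\cdot2^t+2d(Q)$. All batches together cost at most 166 times the cost of the chains.

*Centers.* For $s\ge0$, join two centers if their distance is at most $s$. The length of a minimum spanning tree of the centers is the integral over $s$ of the number of components that do not contain $0$.

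The *moat* of a component consists of the elements of $N\cup\{0\}$ within distance $s/2$ of it. Different components have disjoint moats. Call a component that does not contain $0$ *active* if it has a center $j$ with $2r_j\le s$. By (4), the cut of its moat has $g$-value at least $1/2$.

By step 2, a center $j\ne0$ remains a singleton for all $s\le4r_j$. A component not containing $0$ is therefore inactive only when it is a singleton $\{j\}$ with $s<2r_j$. The same singleton is active for an equally long period afterward. So the tree has length at most four times the integral of the total $g$-value of the moat cuts.

Consider an edge $ik$ whose ends are at distances $\phi_i$ and $\phi_k$ from their nearest centers. The ends enter moats at $s=2\phi_i$ and $s=2\phi_k$. They lie in the same moat once $s\ge\phi_i+\phi_k+\|z_i-z_k\|$. The edge thus contributes at most $2\|z_i-z_k\|\,g_{ik}$ to the integral.

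The tree therefore has length at most $8Z$. Touring it adds at most $16(1+\Delta)Z$ to $X+\Delta Y$. $\square$

Theorems A.3 and B.3 give the following result.

**Theorem C.3** For a moving feeder with $\Delta\ge1$ in any metric, the heuristic runs in expected polynomial time and

$$\frac{\mathbb E\,C(R^H)}{C(R^*)}=O(\Delta+\log\log q).$$

### 3.4 Results for Standard VRP

The covering algorithms of Sections 3.1 and 3.2 use only the placement locations and the weights $w_j$. They therefore apply in two further settings. The first models nested vehicle classes, in which a route pays for the most demanding customer it serves.

**Theorem C.4** The following problems admit a randomized $O(\log\log\log q)$-approximation in any metric, and a deterministic constant-factor approximation in the plane.

1. Unit-demand multi-depot capacitated vehicle routing with unlimited vehicles, in which each route also pays the largest of its customers' given positive surcharges.
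2. The stationary case with slots on a fixed number $k$ of feeder lines. Here both ratios are multiplied by $O(k)$.

**Proof:** For part 1, let $\rho_j$ be the surcharge of $j$ plus its distance to the nearest depot. A route costs at least as much as its delivery path and as each $\rho_j$ on it, so $\Phi(N)\le5C(R^*)$ as before. A batch $Q$ of a chain $P$, served from the depot nearest to its first customer, costs at most $3w(P)+2d(Q)$.

For part 2, a set of slots of diameter $D$ has a tour of length at most $3kD$. Use such tours in Theorem B.1, both for collecting each batch and in place of the sweep. The set of all slots together with the home point has diameter at most $C(R^*)$. $\square$

## 4 Conclusions

Collinear pick-ups make multi-commodity placement sequencing far easier to approximate than the known bounds for general dial-a-ride suggest. With a stationary feeder, the planar problem has a constant-factor approximation. In arbitrary metrics our ratio is $O(\log\log\log q)$, and improving it requires progress on Steiner tree over time.

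We do not know whether a moving feeder admits a constant factor in the plane, or whether the additive term $\Delta$ can be removed. Spindle rotation times, which couple the pick-up order to the placement order, also remain to be analyzed.
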